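# Tight PAC-Bayes bounds from two marginal likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a PAC-Bayes bound that is computed from the training data and is tight for every prior and every data distribution. Its complexity term compares the PAC-Bayes objective on the sample with the optimal value of that objective on a subsample. The bound holds at every sample size, simultaneously for all posteriors, and covers unbounded losses through a model-dependent tail term. For a Gibbs posterior with inverse temperature $\beta$ and a loss in $[0,1]$, it lies between the true generalization gap and $1+\beta/m$ times the true gap on the subsample of size $m$, up to sampling error. When $\beta=o(n)$ and the gap dominates $n^{-1/2}$, it is asymptotically exact at almost every sample size. We show that no valid bound is exact when $\beta$ is proportional to $n$. Finally, we find the optimal rate at which the risk of an arbitrary algorithm can be estimated on average over sample sizes.

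## 1 Introduction

PAC-Bayes theory aims to certify a randomized predictor with the data used to train it (McAllester, 1999; Catoni, 2007; Alquier, 2024). Let $\Theta$ be a model class and $\ell:\Theta\times\mathcal X\to\mathbb R_+$ a measurable loss. The points $x_1,x_2,\dots$ are drawn independently from an unknown distribution $\nu$, and $D_n$ denotes the first $n$ of them. The population and empirical risks are
$$L(\theta)=\mathbb E_\nu[\ell(\theta,X)],\qquad \hat L(\theta,D_n)=\frac1n\sum_{i=1}^n\ell(\theta,x_i).$$

Given a prior $\pi$ independent of the data, a PAC-Bayes bound controls $\mathbb E_\rho[L]$ for all posteriors $\rho\in\mathcal M_1(\Theta)$, in terms of $\mathbb E_\rho[\hat L]$ and $KL(\rho|\pi)$. Its minimizer is typically a *Gibbs posterior*, proportional to $\pi e^{-\beta\hat L}$.

### Oracle bounds and tightness

One way to tighten a bound is to let it depend on $\nu$. The following result does so through the cumulant generating function (CGF) of each model, $\Lambda_\theta(\lambda)=\log\mathbb E_\nu e^{\lambda(L(\theta)-\ell(\theta,X))}$.

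**Theorem 1** (Casado et al., 2024). *With probability at least $1-\delta$, for all $\rho$,*
$$\mathbb E_\rho[L]\le\mathbb E_\rho[\hat L]+\inf_{\lambda>0}\left\{\frac{KL(\rho|\pi)+\log\frac n\delta}{\lambda(n-1)}+\frac{\mathbb E_\rho[\Lambda_\theta(\lambda)]}{\lambda}\right\}.$$

Two difficulties remain. The CGFs are unknown, and Casado et al. estimate them on test data. Moreover, knowing them does not make the bound tight, because they describe one model at a time and ignore correlations between models. In a regular $d$-dimensional problem the complexity term is typically at least of order $\sqrt{d/n}$, while the expected gap is of order $d/n$.

Existing optimality results identify the best bound within a given proof scheme (Foong et al., 2021; Hellström and Guedj, 2024), but do not show that it is close to the true risk. Indeed, KL-based bounds can fail on easy problems (Livni and Moran, 2020). For some algorithms, no function of the training data is tight at a prescribed sample size (Gastpar et al., 2024). Such results have been taken as a reason to turn to oracle bounds (Masegosa and Ortega, 2025).

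We ask whether a bound computed from the training data can be *always valid* and also *equal to the true risk* at the posteriors that PAC-Bayes theory recommends.

### Overview and Contributions

The answer is yes when $\beta=o(n)$. For bounded losses the usual choice is $\beta\asymp\sqrt{n\,KL}$, so this is the regime in which the usual complexity term tends to zero. Let $F(D_n)$ be the minimum of $\mathbb E_\rho[\hat L]+KL(\rho|\pi)/\beta$. Informally, the Gibbs posterior satisfies
$$\mathbb E_\rho[L]-\mathbb E_\rho[\hat L]\ \le\ \frac{F(D_n)-F(D_m)}{\sqrt{n/m}-1}\qquad(m<n)\tag{1}$$
up to lower-order terms. When $m$ is close to $n$, this is an asymptotic equality for almost every $n$. We assume no smoothness, convexity, finite dimension or correct specification.

Section 2 introduces the main tool, a comparison inequality governed by a CGF in which models and data exchange roles. Section 3 gives the precise forms of (1), Theorems 5 and 7. Section 4 relates them to earlier work and applies them to empirical risk minimization (ERM) and unbounded losses. Section 5 shows that neither the condition on $\beta$ nor the restriction to near-minimizers can be dropped. The longer proofs are in Appendix A.

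## 2 Preliminaries

Fix a clipping level $b>0$ and put $\ell_b=\min(\ell,b)$. Let $L_b$ and $\hat L_b$ be the corresponding risks, and write
$$\mathrm{gen}_b(\theta,D)=L_b(\theta)-\hat L_b(\theta,D),\qquad T_b(\theta)=\mathbb E_\nu(\ell(\theta,X)-b)_+.$$
Thus $L=L_b+T_b$. We write $\mathrm{gen}_b(\rho,D)$ for the average under $\rho$.

Let $\sigma$ satisfy $\mathbb E_\nu[\ell_b(\theta,X)^2]\le\sigma^2$ for all $\theta$. The choice $\sigma=b$ is always possible, and $\sigma$ enters only the sampling error.

**Definition 2** (Transposed CGF). For $\rho\in\mathcal M_1(\Theta)$ and $\lambda\ge0$, let
$$\Gamma_\rho(\lambda)=\mathbb E_{X\sim\nu}\log\mathbb E_{\theta\sim\rho}\exp\Big\{\lambda\big(\mathbb E_\rho[\ell_b(\cdot,X)]-\ell_b(\theta,X)\big)\Big\}.$$

While $\Lambda_\theta$ measures how one model varies across data points, $\Gamma_\rho$ measures how models vary at one data point. We need only its rate of growth. For $z>0$ define
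$$q(z)=\frac1z-\frac1{e^z-1}.$$
This is the mean of the density proportional to $e^{-zu}$ on $[0,1]$. Together with $e^z-1\ge z+z^2/2$, that gives
$$\frac1{2+z}\le q(z)\le\frac12.\tag{2}$$

**Lemma 3.** *Let $0<\lambda\le\lambda'\le z/b$ and $q=q(z)$. For every $\rho$,*
$$(\lambda'/\lambda)^{1/(1-q)}\,\Gamma_\rho(\lambda)\ \le\ \Gamma_\rho(\lambda')\ \le\ (\lambda'/\lambda)^{1/q}\,\Gamma_\rho(\lambda).$$

For a finite nonzero measure $\mu$ on $\Theta$, consider the exponential term
$$Y_k(\lambda)=\log\int e^{\lambda k\,\mathrm{gen}_b(\theta,D_k)}\,\mu(d\theta).\tag{3}$$
The usual PAC-Bayes argument controls this term by taking the expectation over data inside the logarithm, which discards the correlations between models. We compare it instead with the same term at another sample size.

**Lemma 4** (Comparison). *If $k\,\Gamma_\rho(\lambda)\le k'\,\Gamma_\rho(\lambda')$ for every $\rho$, then*
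$$\mathbb E\,Y_k(\lambda)\le\mathbb E\,Y_{k'}(\lambda')+\frac\sigma2\big(\lambda\sqrt k+\lambda'\sqrt{k'}\big).$$

## 3 A tight empirical PAC-Bayes bound

Fix a prior $\pi$ and an inverse temperature $\beta>0$. Both stay fixed when the sample size changes. Define
$$J(\rho,D)=\mathbb E_\rho[\hat L_b(\theta,D)]+\frac{KL(\rho|\pi)}\beta,$$
$$F(D)=\min_\rho J(\rho,D)=-\frac1\beta\log\mathbb E_\pi e^{-\beta\hat L_b(\theta,D)}.$$
The minimizer on $D_n$ is the Gibbs posterior $\rho_n^*$. For $1\le m<n$ and $\delta\in(0,1)$, set
$$r=\frac nm,\qquad z=\frac{b\beta}m,\qquad q=q(z),\qquad \xi=5\sigma\sqrt{\frac{\log(2/\delta)}m}+\frac{b\log(2/\delta)}m.$$

**Theorem 5.** *For every $\nu$, each of the following holds with probability at least $1-\delta$, simultaneously for all $\rho\in\mathcal M_1(\Theta)$.*

*(a) Bound:*
$$\mathbb E_\rho[L]\le\mathbb E_\rho[\hat L_b(\theta,D_n)]+U_n(\rho)+\mathbb E_\rho[T_b],\qquad U_n(\rho):=\frac{J(\rho,D_n)-F(D_m)+\xi}{r^q-1}.$$

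*(b) Converse:*
$$\mathrm{gen}_b(\rho,D_m)\ge\frac{F(D_n)-J(\rho,D_m)-\xi}{1-r^{q-1}}.$$

If $\ell\le b$, then $T_b=0$ and the bound is fully empirical. Otherwise one can insert any model-dependent tail assumption, for instance through $T_b(\theta)\le\mathbb E_\nu[\ell(\theta,X)^p]/b^{p-1}$ with $p\ge1$. Some assumption of this kind is needed even for a single model (Bahadur and Savage, 1956).

At the Gibbs posteriors, both parts involve the same difference $F(D_n)-F(D_m)$. This yields tightness.

**Corollary 6.** *With probability at least $1-2\delta$,*
$$\mathrm{gen}_b(\rho_n^*,D_n)\ \le\ U_n(\rho_n^*)\ \le\ \kappa\,\mathrm{gen}_b(\rho_m^*,D_m)+\frac{2\xi}{r^q-1},$$
*where*
$$r^{-1/2}\ \le\ \kappa:=\frac{1-r^{q-1}}{r^q-1}\ \le\ \frac{1-q}q\ \le\ 1+z.\tag{4}$$

*Proof.* Apply (a) to $\rho_n^*$ and (b) to $\rho_m^*$. The first inequality in (4) follows from $q\le1/2$. For the others, use $1-r^{q-1}\le(1-q)\log r$, $r^q-1\ge q\log r$ and (2). ∎

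For example, take a loss in $[0,1]$ and $\beta\le m=0.99n$. The bound on the gap is then at most $1.4$ times the true gap obtained with one percent less data, plus $O(\sqrt{\log(2/\delta)/n})$.

The two gaps in Corollary 6 can differ substantially if the gap drops abruptly between $m$ and $n$. The next theorem shows that this contributes little on average. It also allows approximate minimizers.

**Theorem 7** (Exactness at almost every sample size). *Let $\varepsilon\in(0,1/2]$ with $\varepsilon N$ an integer. Let $\rho_n$ be posteriors computed from $D_n$ such that*
$$\mathbb E[J(\rho_n,D_n)-F(D_n)]\le\eta\qquad\text{for }(1-\varepsilon)N<n\le2N.$$
*Let $G$ be the largest value of $|\mathbb E\,\mathrm{gen}_b(\rho_n,D_n)|$ in this range. Compute $U_n$ with $m=n-\varepsilon N$. Put $\bar z=2b\beta/N$, and let $\bar\xi$ be the value of $\xi$ at $m=N/2$. Then*
$$\frac1N\sum_{n=N+1}^{2N}\mathbb E\,\big|U_n(\rho_n)-\mathrm{gen}_b(\rho_n,D_n)\big|\ \le\ (\bar z+3\varepsilon)\,G+\frac{4(2+\bar z)(\eta+\bar\xi)}{\varepsilon}.$$

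Suppose that $b\beta=o(N)$ and $\eta+\bar\xi=o(G)$. Taking $\varepsilon\asymp\sqrt{(\eta+\bar\xi)/G}$ makes the right side $o(G)$. By Markov's inequality, at all but a vanishing fraction of sample sizes the bound is then within $o(G)$ of the *realized* gap, with probability tending to one.

For Gibbs posteriors $\eta=0$. With a bounded loss and fixed $\delta$, the condition on $G$ becomes $G\gg N^{-1/2}$. The gap therefore only has to exceed the sampling error of a single fixed model.

## 4 Relation with previous bounds

Every valid bound lies above the true risk with high probability. In the regime just described, no bound can therefore improve on Theorem 5 at leading order, outside a vanishing fraction of sample sizes. This includes oracle bounds such as Theorem 1. The optimal posteriors of Casado et al. (2024) are also covered, since their model-dependent penalty can be absorbed into $\pi$.

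For the log-loss, $e^{-\beta F}$ is a clipped and tempered marginal likelihood. At the Gibbs posterior, the classical linear bounds depend on the data through its *value* (Germain et al., 2016), which can be a poor guide to generalization (Lotfi et al., 2022). Casado et al. propose studying this relation. Theorem 7 shows that the gap is determined by its *slope* in the sample size: informally, $\mathrm{gen}=2\,\partial F/\partial\log n$ at fixed $\beta$.

The closest earlier results are the following.

- Catoni's (2007) localized bounds compare partition functions at different temperatures. Wang and Yang (2026) obtain risk bounds through singular learning theory. These are upper bounds, without a converse for each prior and distribution.
- Aminian et al. (2021) give an exact, distribution-dependent formula for the *expected* Gibbs gap. Watanabe's (2010) equations of state concern expectations in a fixed analytic model.
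- Arlot (2009) proves that resampling penalties are asymptotically optimal for histogram regression.
- Ito et al. (2018) and Gupta et al. (2024) estimate the optimism of an optimizer by perturbing the noise and differentiating the optimal value. That idea also underlies (1). Their guarantees concern bias or, for the realized error, problems with additional structure.

Lemma 4 uses the Poisson interpolation method from diluted spin glasses (Franz and Leone, 2003; Dembo et al., 2017). Lemma 3 starts from the self-concordance inequality used by Bach (2010). To our knowledge, no earlier empirical bound has been shown to be both valid and asymptotically exact for arbitrary priors and distributions.

### Empirical risk minimization

For ERM, two training errors suffice.

**Corollary 8.** *Let $\ell\le1$, $b=\sigma=1$ and $K=\log|\Theta|<\infty$. Let $\hat\theta_n$ be any empirical risk minimizer on $D_n$, with training error $a_n$.*

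*(a) With probability at least $1-\delta$,*
$$L(\hat\theta_n)\le B_n:=a_n+\frac{a_n-a_m+K/\beta+\xi}{r^q-1}.$$

*(b) Suppose $\delta$ is fixed, $K\to\infty$ and $K/N\to0$. Then $\beta$ and $n-m$ can be chosen from $K$ and $N$ alone so that*
$$\frac1N\sum_{n=N+1}^{2N}\mathbb E|B_n-L(\hat\theta_n)|=o\big(\sqrt{K/N}\big).$$

*(c) Suppose $n\ge1.1m$ and $K':=K+\log(2/\delta)\le m$. For a universal constant $C$, with probability at least $1-3\delta$,*
$$L(\hat\theta_n)\le L(\hat\theta_m)+C(K'/m)^{3/4}+C\sqrt{\log(2/\delta)/m}.$$

*Proof.* Use the uniform prior and put $\eta=K/\beta$. The point mass at $\hat\theta_n$ has objective $a_n+\eta$, and $a_n\le F(D_n)\le a_n+\eta$. Theorem 5(a) gives (a).

For (b), take $\varepsilon\asymp(K/N)^{1/6}+K^{-1/4}$ and $\beta=\varepsilon N/2$ in Theorem 7. The sub-Gaussian maximal inequality gives $G\le\sqrt{K/N}$. Replacing $F(D_m)$ by $a_m$ costs $O(\eta/\varepsilon)$. The total error is of order
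$$\varepsilon\sqrt{K/N}+\frac K{\varepsilon^2N}+\frac1{\varepsilon\sqrt N}=O\big(\varepsilon\sqrt{K/N}\big).$$

For (c), write $\Delta=L(\hat\theta_m)-a_m$. Theorem 5(b) gives $a_n-a_m\le(1-r^{q-1})\Delta+\eta+\xi$. Substituting in (a),
$$L(\hat\theta_n)-L(\hat\theta_m)\le\left(\frac{1-r^{q-1}}{1-r^{-q}}-1\right)\Delta+\frac{2(\eta+\xi)}{1-r^{-q}}.$$
The function $s\mapsto1-r^{-s}$ is increasing and concave, so by (2) the bracket lies in $[0,z]$. Hoeffding's inequality and a union bound give $|\Delta|\le\sqrt{K'/(2m)}$ with probability at least $1-\delta$. Choose $\beta$ so that $z=(K'/m)^{1/4}$. ∎

Part (b) improves on the order $\sqrt{K/N}$ of the general guarantees for the training error and for leave-one-out estimates (Kearns and Ron, 1999). The risk of ERM can increase with more data (Loog et al., 2019), and part (c) limits that increase for every finite class. In particular, a validation certificate survives retraining on all the data, up to the stated error.

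### Unbounded losses

The posterior need not be trained with the clipped loss.

**Corollary 9.** *Fix $s$ and $\delta$, and assume $\mathbb E_\nu e^{\ell(\theta,X)/s}\le2$ for all $\theta$. Let $\rho_n\propto\pi e^{-\beta\hat L(\cdot,D_n)}$, $b=s\log N$ and $\sigma=2s$. Then*
$$B_n=\mathbb E_{\rho_n}[\hat L_b]+U_n(\rho_n)+2s/N$$
*bounds $\mathbb E_{\rho_n}[L]$ with probability at least $1-\delta$. If $\beta=o(N/\log N)$, then in the setting of Theorem 7,*
$$\frac1N\sum_{n=N+1}^{2N}\mathbb E\big|B_n-\mathbb E_{\rho_n}[L]\big|\le(3\varepsilon+o(1))\,G+O\Big(\frac1{\varepsilon\sqrt N}\Big).$$

*Proof.* Integrating $\nu(\ell>t)\le2e^{-t/s}$ gives $T_b\le2s/N$ and $\mathbb E_\nu\ell^2\le4s^2$. Since $\rho_n$ minimizes the unclipped objective,
$$J(\rho_n,D_n)-F(D_n)\le\mathbb E_{\rho_n^*}[\hat L-\hat L_b].$$
The density of $\rho_n^*$ is at most $e^{b\beta/n}$ relative to the posterior obtained by deleting its $i$-th factor, and the latter is independent of $x_i$. The right side therefore has expectation at most $e^{\bar z}\sup_\theta T_b(\theta)$. Apply Theorems 5 and 7 with this value of $\eta$. ∎

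## 5 Limits of tight empirical bounds

In this section losses take values in $[0,1]$.

### Inverse temperature proportional to the sample size

When $\beta\asymp n$, Corollary 6 loses a constant factor. Every valid bound must lose something here, even on average over $n$.

**Theorem 10.** *For every $\tau>0$ there is $c>0$ such that, for all large $N$, there are finite sets $\mathcal X$ and $\Theta$, a loss and a distribution $\nu_0$ with the following property. Take the uniform prior, $\beta=\tau N$ and any $N<n\le2N$. If a statistic $B(D_n)$ satisfies*
$$\mathbb P_{\nu^n}\big(\mathbb E_{\rho_n^*}[L]\le B\big)\ge1-N^{-2}\quad\text{for every }\nu,$$
*then $\mathbb P_{\nu_0^n}\big(B\ge\mathbb E_{\rho_n^*}[L]+c\big)\ge1/3$.*

Theorem 7 accommodates $\delta=N^{-2}$ at the cost of a factor $\sqrt{\log N}$ in $\bar\xi$. At this confidence level, $\beta=o(n)$ is thus exactly the range in which a valid bound can be asymptotically exact for all problems.

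### Arbitrary learning algorithms

If validity at every $n$ is given up, any algorithm can be treated. The prior over models is replaced by a reference distribution $\omega$ over *data points*.

Let $\rho_n$ be any posteriors computed from $D_n$, and put $f_n(x)=\mathbb E_{\rho_n}[\ell(\theta,x)]$. Starting from $\omega_{N+1}=\omega$, define
$$\hat R_n=\mathbb E_{\omega_n}[f_n],\qquad \omega_{n+1}(dx)\propto\exp\big\{-\gamma\,(\hat R_n-f_n(x_{n+1}))\,f_n(x)\big\}\,\omega_n(dx).$$
The estimate $\hat R_n$ depends only on $D_n$.

**Theorem 11.** *(a) If $KL(\nu|\omega)\le H$ and $\gamma=\sqrt{8H/N}$, then*
$$\frac1N\sum_{n=N+1}^{2N}\mathbb E\big(\hat R_n-\mathbb E_{\rho_n}[L]\big)^2\le\sqrt{\frac H{2N}}.$$

*(b) There is a universal $c>0$ with the following property. For large $N$ and $1\le H\le N$, there are a finite learning problem, a reference $\omega$ and an algorithm such that every sequence of estimators has average squared error at least $c\sqrt{H/N}$ for some $\nu$ with $KL(\nu|\omega)\le H$. In this problem $\log|\Theta|\asymp\sqrt{HN}$.*

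On a finite data space one can take $\omega$ uniform and $H=\log|\mathcal X|$. The risk of every algorithm can then be estimated at almost every sample size once $N\gg\log|\mathcal X|$, however many parameters the model has.

With $H=1$, part (b) gives an unavoidable root mean squared error of order $\sqrt{\log|\Theta|/N}$. Its proof gives the same order for the mean absolute error, so Corollary 8(b) does not extend to arbitrary algorithms.

The update in (a) and its analysis are those of exponentiated gradient (Kivinen and Warmuth, 1997), applied here to risk estimation. The proof of (b) selects a model whose risk is uncertain under a Bayesian posterior, an idea from Elder (2016).

## 6 Conclusion

At high temperature, the generalization gap of a Gibbs posterior can be read from the dependence of its training objective on the sample size. The resulting bound is always valid and, at almost every sample size, cannot be improved at leading order by knowledge of the data distribution. At inverse temperature proportional to $n$ it remains tight up to a constant factor, and exactness is impossible.

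### Limitations and future work

Evaluating Theorem 5 requires $F(D_m)$, or a lower bound on it. This is a global optimization or integration problem, and the value reached by a local optimizer is not a safe substitute. Exactness concerns near-minimizers of $J$ and gaps larger than $n^{-1/2}$. We have not optimized the constants or evaluated the bound numerically.

We also do not determine the best possible factor in place of $1+z$. Nor do we know whether the dependence on $H$ in Theorem 11(a) can be removed for Gibbs posteriors with $\beta\asymp n$.

## A Proofs

We begin with a concentration estimate for the exponential term (3).

**Lemma 12.** *We have $\operatorname{Var}Y_k(\lambda)\le k\lambda^2\sigma^2$. For each sign and every $u>0$,*
$$\mathbb P\Big(\pm\big(Y_k(\lambda)-\mathbb EY_k(\lambda)\big)>\lambda\sigma\sqrt{2ku}+\lambda bu/3\Big)\le e^{-u}.$$

*Proof.* Write $Y=Y_k(\lambda)$. Delete the factor $e^{-\lambda\ell_b(\theta,x_i)}$ from the integrand in (3). Call the resulting logarithm $Y^{(i)}$ and the normalized measure $\rho^{(i)}$. Neither depends on $x_i$. Jensen's inequality gives
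$$-\lambda\,\mathbb E_{\rho^{(i)}}[\ell_b(\theta,x_i)]\le Y-Y^{(i)}\le0.$$

Put $W_i=\mathbb E[Y-Y^{(i)}\mid D_i]$. Then $W_i\in[-\lambda b,0]$ and $\mathbb E[W_i^2\mid D_{i-1}]\le\lambda^2\sigma^2$. The Doob martingale of $Y$ has increments $W_i-\mathbb E[W_i\mid D_{i-1}]$, which proves the variance bound.

Applying Bernstein's moment generating function bound to each increment gives
$$\log\mathbb Ee^{t(Y-\mathbb EY)}\le\frac{k\lambda^2\sigma^2t^2}{2(1-|t|\lambda b/3)},\qquad |t|<\frac3{\lambda b}.$$
The tail estimate is the standard Chernoff bound for such sub-gamma variables (Boucheron et al., 2013, Section 2.4). ∎

### Proof of Lemma 3

Fix $x$, and let $\chi$ be the inner CGF in Definition 2. It is the CGF of a centered variable with values in an interval of length $b$. If that variable is constant, then $\chi=0$ and there is nothing to prove.

Otherwise $\chi''>0$. Since $\chi''$ and $\chi'''$ are the variance and the third central moment under an exponential tilt, $|\chi'''|\le b\chi''$. As $\chi(0)=\chi'(0)=0$,
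$$\frac{\chi(s)}{s\chi'(s)}=\frac{\int_0^1(1-u)\chi''(su)\,du}{\int_0^1\chi''(su)\,du}.$$

For $s\le z/b$, the density proportional to $\chi''(su)$ on $[0,1]$ has logarithmic derivative in $[-z,z]$. By the monotone likelihood ratio property, its mean lies between the means of the densities proportional to $e^{-zu}$ and $e^{zu}$. These are $q$ and $1-q$. Hence
$$\frac1{1-q}\le\frac{s\chi'(s)}{\chi(s)}\le\frac1q.$$
Integrate against $ds/s$ from $\lambda$ to $\lambda'$, exponentiate, and average the resulting inequalities for $\chi$ over $x\sim\nu$. ∎

### Proof of Lemma 4

Let $(X_h)$ and $(X'_h)$ be independent i.i.d. sequences with law $\nu$. For $t\in[0,1]$ and integers $i,j\ge0$, consider the measure with $\mu$-density
$$\exp\Big\{\big[(1-t)\lambda k+t\lambda'k'\big]L_b(\theta)-\lambda\sum_{h\le i}\ell_b(\theta,X_h)-\lambda'\sum_{h\le j}\ell_b(\theta,X'_h)\Big\}.$$
Let $\rho$ be its normalization, and let $g(t,i,j)$ be the expected logarithm of its total mass. Since $X_{i+1}$ and $X'_{j+1}$ are independent of $\rho$,
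$$\begin{aligned}
\partial_tg(t,i,j)&=(\lambda'k'-\lambda k)\,\mathbb E\,\mathbb E_\rho[L_b],\\
g(t,i+1,j)-g(t,i,j)&=\mathbb E\big[\Gamma_\rho(\lambda)-\lambda\,\mathbb E_\rho[L_b]\big],\\
g(t,i,j+1)-g(t,i,j)&=\mathbb E\big[\Gamma_\rho(\lambda')-\lambda'\,\mathbb E_\rho[L_b]\big].
\end{aligned}$$

Put $\Phi(t)=\mathbb E\,g(t,I,I')$, where $I$ and $I'$ are independent Poisson variables with means $(1-t)k$ and $tk'$. If $P_s$ is Poisson with mean $s$, then
$$\frac d{ds}\mathbb Ef(P_s)=\mathbb E[f(P_s+1)-f(P_s)].$$
We may differentiate term by term, because $g$ grows at most linearly in $(i,j)$ and $\partial_tg$ is bounded. The terms containing $L_b$ cancel, leaving
$$\Phi'(t)=\mathbb E\big[k'\Gamma_\rho(\lambda')-k\Gamma_\rho(\lambda)\big]\ge0.$$
Thus $\Phi(0)\le\Phi(1)$.

It remains to remove the Poisson sample sizes. The increments of $i\mapsto g(0,i,0)$ are at most $0$ because $\ell_b\ge0$. They are at least $-\lambda\sigma$ because $\Gamma_\rho\ge0$ and $L_b\le\sigma$. So $g(0,i,0)+\lambda\sigma i/2$ is $\lambda\sigma/2$-Lipschitz in $i$. At $t=0$ we have $\mathbb EI=k$ and $g(0,k,0)=\mathbb EY_k(\lambda)$. Therefore
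$$|\Phi(0)-\mathbb EY_k(\lambda)|\le\frac{\lambda\sigma}2\,\mathbb E|I-k|\le\frac{\lambda\sigma}2\sqrt k.$$
The same argument compares $\Phi(1)$ with $\mathbb EY_{k'}(\lambda')$. ∎

### Proof of Theorem 5

Take $\mu=e^{-\beta L_b}\pi$ in (3). Although $\mu$ is unknown, one value of the exponential term is observable at each sample size:
$$Y_k(\beta/k)=-\beta F(D_k).$$

Set $\lambda=r^q\beta/n$, so that $\beta/n\le\lambda\le\beta/m$. The consecutive ratios of these three numbers are $r^q$ and $r^{1-q}$. Lemma 3 gives, for every $\rho$,
$$n\,\Gamma_\rho(\lambda)\le m\,\Gamma_\rho(\beta/m),\qquad m\,\Gamma_\rho(\lambda)\le n\,\Gamma_\rho(\beta/n).$$

Define
$$V=\frac{Y_n(\lambda)-Y_m(\beta/m)}\beta,\qquad V'=\frac{Y_m(\lambda)-Y_n(\beta/n)}\beta.$$
Each of the four terms $Y_k(s)$ here has $s\le\beta/m$. Since $q\le1/2$, each also has $s\sqrt k\le\beta/\sqrt m$. Lemmas 4 and 12 give
$$\mathbb EV,\ \mathbb EV'\le\frac\sigma{\sqrt m},\qquad \sqrt{\operatorname{Var}V}\le\frac{2\sigma}{\sqrt m}.\tag{5}$$

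Now apply the tail bound of Lemma 12 to both terms of $V$, with $u=\log(2/\delta)$. With probability at least $1-\delta$,
$$V\le\frac\sigma{\sqrt m}+2\sigma\sqrt{\frac{2u}m}+\frac{2bu}{3m}\le\xi,$$
where the last step uses $u\ge\log2$. The same holds for $V'$.

Finally, write
$$Y_k(\lambda)=\log\mathbb E_\pi\exp\big\{(\lambda k-\beta)\,\mathrm{gen}_b(\theta,D_k)-\beta\hat L_b(\theta,D_k)\big\}.$$
The Donsker-Varadhan inequality states that $\log\mathbb E_\pi e^f\ge\mathbb E_\rho f-KL(\rho|\pi)$ for bounded $f$ and all $\rho$. Apply it with $k=n$ and with $k=m$. Since $\lambda n=r^q\beta$ and $\lambda m=r^{q-1}\beta$, we obtain for all $\rho$
$$(r^q-1)\,\mathrm{gen}_b(\rho,D_n)\le J(\rho,D_n)-F(D_m)+V,\tag{6}$$
$$(1-r^{q-1})\,\mathrm{gen}_b(\rho,D_m)\ge F(D_n)-J(\rho,D_m)-V'.\tag{7}$$
Both parts follow, using $L=L_b+T_b$ for (a). ∎

### Proof of Theorem 7

Fix $n\in(N,2N]$. Abbreviate $U=U_n(\rho_n)$ and $\Delta=\mathrm{gen}_b(\rho_n,D_n)$, and put $g_k=\mathbb E\,\mathrm{gen}_b(\rho_k,D_k)$.

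Taking expectations in (7) with $\rho=\rho_m$ gives
$$\mathbb E[F(D_n)-F(D_m)]\le(1-r^{q-1})g_m+\eta+\sigma/\sqrt m.$$
Consequently,
$$\mathbb EU\le\kappa g_m+\frac{2\eta+\xi+\sigma/\sqrt m}{r^q-1}.$$

By (6), (5) and $\mathbb EV\le\xi$,
$$(r^q-1)\,\mathbb E(\Delta-U)_+\le\mathbb E(V-\mathbb EV)_+=\tfrac12\mathbb E|V-\mathbb EV|\le\sigma/\sqrt m.$$
Since $|U-\Delta|=U-\Delta+2(\Delta-U)_+$ and $3\sigma/\sqrt m\le\xi\le\bar\xi$,
$$\mathbb E|U-\Delta|\le\kappa g_m-g_n+\frac{2(\eta+\bar\xi)}{r^q-1}.$$

By (4), $1-\varepsilon\le\kappa\le1+\bar z$, so $\kappa g_m\le g_m+(\bar z+\varepsilon)G$. By (2),
$$r^q-1\ge q\log r\ge\frac{\varepsilon}{2(2+\bar z)}.$$
Now average over $n$. The sum of $g_{n-\varepsilon N}-g_n$ telescopes to $2\varepsilon N$ boundary terms, each at most $G$ in absolute value. This proves the claim. ∎

### Proof of Theorem 10

We construct groups of models such that a group favoured by chance cannot be distinguished from one with a higher true risk.

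*The problem.* Let $Q=N^3$ and $M=\lceil e^{RN}\rceil$. The small constants $R,\gamma>0$ are chosen below. A data point is $(j,s)\in[Q]\times\{0,1\}^M$, and a model is $(v,w)\in[M]\times\{0,1\}^Q$. The loss is
$$\ell\big((v,w),(j,s)\big)=\begin{cases}w_j,&s_v=1,\\ \frac12-\gamma,&s_v=0.\end{cases}$$
Let $\nu_0$ be uniform. Let $\nu_{v,p}$ differ from it only in that $s_v$ has mean $p$.

Write $\lambda=\beta/n\in[\tau/2,\tau]$, and let $S_v$ count the sample points with $s_v=1$. The sampled indices $j$ are distinct with probability at least $1-2/N$. On that event, summing over $w$ shows that the posterior mass of group $v$ satisfies
$$\rho_n^*(v)\propto e^{tS_v},\qquad t=\log\cosh(\lambda/2)-\gamma\lambda.$$
Choose $\gamma\in(0,1/2)$ so that $t\ge t_0>0$ throughout $[\tau/2,\tau]$.

Unobserved coordinates of $w$ remain uniform. So the posterior mean of $Q^{-1}\sum_jw_j$ given $v$ is at least $(1-\gamma)/2$ for large $N$. For a fixed sample and $p\ge1/2$, the Gibbs risk under $\nu_{v,p}$ therefore exceeds the Gibbs risk under $\nu_0$ by at least
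$$\rho_n^*(v)\,(p-\tfrac12)\,\gamma/2.\tag{8}$$

*One group has constant mass.* Let $P_k=2^{-n}\binom nk$, and let $k_0$ be the largest integer with $M\sum_{k\ge k_0}P_k\ge1$. Hoeffding's inequality and the standard estimate $P_k\ge e^{-4n(k/n-1/2)^2}/(n+1)$ give, for large $N$,
$$\sqrt R/4\le k_0/n-\tfrac12\le\sqrt R.$$

Choose $R\le1/16$ small enough that, for large $N$,
$$P_{k-1}/P_k=k/(n-k+1)\le e^{t_0/2}\qquad\text{for }1\le k\le k_0+1.$$
Since $MP_{k_0+1}<1$, it follows that $MP_{k_0+1-i}\le e^{it_0/2}$. Under $\nu_0$, the variable
$$W=\sum_v\min\{1,e^{t_0(S_v-k_0)}\}$$
thus satisfies
$$\mathbb EW\le1+\sum_{i\ge1}e^{it_0/2-(i-1)t_0}=:C.$$
In particular, $M\sum_{k\ge k_0}P_k\le C$.

Let $v^*$ be the first maximizer of $S_v$. Let $E$ be the event that the indices are distinct, $S_{v^*}\ge k_0$ and $W\le10C$. The counts $S_v$ are independent, so for large $N$,
$$\nu_0^n(E)\ge1-e^{-1}-\tfrac1{10}-\tfrac2N\ge\tfrac12.$$
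On $E$ we have $\rho_n^*(v^*)\ge1/W\ge1/(10C)$.

*Change of measure.* Put $c=\gamma\sqrt R/(80C)$. Let $A$ be the event that $B$ is smaller than the Gibbs risk under $\nu_0$ plus $c$. For $k\ge k_0$, set
$$A_{v,k}=A\cap E\cap\{v^*=v,\ S_v=k\}.$$
By (8), the bound $B$ fails for $\nu_{v,k/n}$ on this event. Hence $\nu_{v,k/n}^n(A_{v,k})\le N^{-2}$.

A binomial variable with parameters $(n,k/n)$ equals its mode $k$ with probability at least $1/(n+1)$. On $\{S_v=k\}$, the likelihood ratio of $\nu_{v,k/n}^n$ to $\nu_0^n$ is therefore at least $1/((n+1)P_k)$. Summing over $v$ and $k$,
$$\nu_0^n(A\cap E)\le\frac{n+1}{N^2}\,M\sum_{k\ge k_0}P_k\le\frac{C(2N+1)}{N^2}.$$
So $\nu_0^n(A^c)\ge1/3$ for large $N$. ∎

### Proof of Theorem 11

*(a)* Put $R_n=\mathbb E_\nu[f_n]=\mathbb E_{\rho_n}[L]$ and $e_n=\hat R_n-f_n(x_{n+1})\in[-1,1]$. Hoeffding's lemma gives
$$\begin{aligned}
KL(\nu|\omega_{n+1})-KL(\nu|\omega_n)&=\gamma e_nR_n+\log\mathbb E_{\omega_n}e^{-\gamma e_nf_n}\\
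&\le-\gamma e_n(\hat R_n-R_n)+\gamma^2/8.
\end{aligned}$$
We have $\mathbb E[e_n\mid D_n]=\hat R_n-R_n$. Taking expectations and summing over $n$ bounds the average squared error by
$$\frac H{\gamma N}+\frac\gamma8=\sqrt{\frac H{2N}}.$$

*(b)* Set $\alpha=(H/(3120N))^{1/4}$. For large $N$ we have $\alpha\le1/4$ and $N\alpha^2\ge3$. Put $k=\lceil12N\alpha^2\rceil\le13N\alpha^2$.

A data point is a vector of independent bits, divided into $k$ groups, where group $j$ has $\lceil e^j\rceil$ coordinates. A model is a coordinate, and its loss is the value of that bit. Thus $\log|\Theta|\asymp k\asymp\sqrt{HN}$. Let $\omega$ be uniform.

Draw $\nu$ at random as follows. Independently, each coordinate in group $j$ is *marked* with probability $1/(1+e^j)$. Marked bits have mean $1/2+\alpha$, and the others have mean $1/2$.

For $N<n\le2N$, let $Z$ be the log-likelihood ratio, marked against unmarked, of the $n$ observed values of one coordinate. If the coordinate is marked, $Z$ has mean in $[2n\alpha^2,4n\alpha^2]$ and variance at most $5n\alpha^2$. By Chebyshev's inequality, it then lies in $(0,k]$ with probability at least $1/2$.

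Call a coordinate of group $j$ *ambiguous* if $Z\in(j-1,j]$. Under the joint law of marks and data, these events are independent across coordinates. Their probabilities sum to at least
$$\sum_{j=1}^k\frac{e^j}{1+e^j}\,\mathbb P\big(Z\in(j-1,j]\mid\text{marked}\big)\ge\frac14.$$
So an ambiguous coordinate exists with probability at least $1-e^{-1/4}\ge1/5$. The algorithm outputs the first one, or a fixed coordinate if there is none.

Given the data, an ambiguous coordinate is marked with odds $e^{Z-j}\in(e^{-1},1]$. Its risk thus takes each of two values, $\alpha$ apart, with conditional probability at least $1/4$. Every estimator therefore has Bayes squared error at least $\alpha^2/30$, and Bayes absolute error at least $\alpha/20$, at each $n$.

We may project the estimator onto $[1/2,1/2+\alpha]$, so its absolute error never exceeds $\alpha$. The expected number of marks is at most $k$, so there are more than $60k$ with probability at most $1/60$. Hence some $\nu$ with at most $60k$ marks has average squared error at least $\alpha^2/60$. Likewise, some such $\nu$ has average absolute error at least $\alpha/30$. Every such distribution satisfies
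$$KL(\nu|\omega)\le60k\cdot4\alpha^2\le3120N\alpha^4=H.$$
Since $\alpha^2\asymp\sqrt{H/N}$, the proof is complete. ∎
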